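\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Long-Run Shares of Self-Financed\\ Blockchain Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two miners, or two coalitions, who rent hash rate at constant unit costs and can spend only their initial equity and the fixed block rewards they have won. We ask what long-run share of the blocks each side can guarantee against every behavior of the other.
For any monotone reward rule, a one-block game defines a map of the unit interval. Under a nondegeneracy condition, the guaranteed share converges, as the total equity grows, to the limit of the iterates of this map from the initial equity share.
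For proportional rewards we also treat small equity. With equal costs, the best probability with which a miner can force a permanent takeover equals its equity share. With a cost ratio $k$ near $1$, it is given by Kimura's fixation formula up to a uniform error $O(|k-1|)$.
Finally, under proportional rewards and any cost advantage $k>1$, a bounded reserve holds an opponent with a large equity of $z$ rewards to about $z/(k-1)$ blocks in total, with high probability. This number is optimal.
\end{abstract}

\section{Introduction}

\subsection{Background}
A Proof-of-Work blockchain relies on no single party gaining lasting control of block production. Yamamoto, Laszka and Kojima~\cite{YLK} approached this issue through miners' balance sheets. In their Nakamoto Game, each miner pays for hash rate, enters a lottery for the block, and seeks the best compound return on equity. In the equilibrium they describe, competing miners with equal costs stay below 50\% of the hash rate. With their Bitcoin parameters, a majority requires a cost advantage of about 70\%.

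That analysis leaves two things open. Equity is chosen afresh for every block, so gains and losses do not accumulate. Also, the strategic miners all seek returns, whereas a miner who wants control may accept losses in order to exhaust the others. To judge whether mining stays decentralized, one also needs to know what a miner with a given balance sheet can \emph{force}, and what the others can prevent. This paper answers that question for self-financed miners with linear costs.

\subsection{Defending a Share in a Repeated Lottery}
A prize of $1$ is drawn repeatedly, and tickets have the same price for everyone. You hold $100$, your opponent holds $900$, and you spend $0.1$ on the next draw. If the opponent spends $0.9$, your expected share of the total wealth stays at 10\%. If it tries to drain you by spending $1.9$, you expect to hold $99.95$ out of $999$. If it spends only $0.4$, you expect $100.1$ out of $1000.5$. Both deviations raise your expected share to about $10.005\%$.

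This defense depends on equal prices and on a fair lottery. Miners have different costs, and forks can pay a large miner more than its proportional share. Moreover, the total wealth is not conserved: the opponent can shrink it by overspending or inflate it by underspending.

\subsection{Self-Financing in Blockchain Mining}
We let equity carry over from block to block, with no interest and no new capital. Money is measured in block rewards. Player~1 starts with $w$ and Player~2 with $z$, where $w+z\ge1$. Hash rate costs Player~2 $k$ times what it costs Player~1.

Theorem~\ref{thm:general} applies to any rule that pays a nondecreasing function of the hash share. A one-block zero-sum game defines a \emph{share map} $\psi$. Suppose that $\psi$ meets the diagonal only in finitely many crossings, and that the initial equity share $s$ is not one of them. Then the value of the infinite game tends to $\lim_n\psi^n(s)$ as the total equity grows. For two stylized models of forking, this gives explicit equity thresholds at which the long-run share jumps from $0$ to $1$.

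\subsection{Predicting a Takeover}
A Player \emph{takes over} if it wins all but finitely many blocks. For proportional rewards, Theorem~\ref{thm:kimura} shows that the takeover probability Player~1 can guarantee is
\[
\frac{1-k^{-2w}}{1-k^{-2(w+z)}}+O(|k-1|)\qquad(k\to1),
\]
uniformly in $w$ and $z$. It is exactly $w/(w+z)$ when $k=1$. For every $k>1$ we also find its exact limit as $z\to\infty$, which is positive. For example, a cost ratio of $1.1$ and an equity of $25$ rewards give a probability above 99\% against any finite budget. Theorem~\ref{thm:reserve} determines what a large budget does buy under proportional rewards: about $z/(k-1)$ blocks in total.

\subsection{Related Works}

\subsubsection{Shares and Attacks in Mining}
Arnosti and Weinberg show that in a one-shot investment game, a miner whose cost is $x\%$ below that of an active competitor holds at least $x\%$ of the hash rate~\cite{AW}. Li, Reppen and Sircar add wealth dynamics in a mean field game and find concentration numerically for liquidity-constrained miners~\cite{LRS}.

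Budish~\cite{Budish} and Gans and Halaburda~\cite{GH} study the cost of majority attacks. Shibuya et al.\ find the hash share at which a selfish miner drives out competitors who enter and leave freely~\cite{Shibuya}. Albrecher and Goffard study the ruin of an individual miner who follows the honest or the selfish strategy~\cite{AG}. To our knowledge, no earlier work gives the value of a mining game in which both sides choose their hash rates freely and pay for them out of retained rewards.

\subsubsection{Games with Budgets}
The closest result to Theorem~\ref{thm:general} is due to Avni, Jecker and \v{Z}ikeli\'c~\cite{AJZ}, who solve mean-payoff all-pay bidding games. In their poorman game the higher bid wins and budgets are never replenished. The long-run share of wins is then $\psi(s)$ for our majority rule with $k=1$. We show that reinvesting the prizes replaces one application of the map by the limit of its iterates, and we allow general reward rules and costs.

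Drokin and Zhitlukhin find a strategy that protects an investor's wealth share when payoffs are divisible and all investors face the same prices~\cite{DZ}. The rule in our opening example is their strategy for a single asset with a constant payoff.

Milnor and Shapley approximate the values of games of survival by gambler's ruin formulas, using exponential martingales~\cite{MS}. We use that idea in a game whose total fortune is not conserved. The resulting formula has the form of Kimura's fixation probability in population genetics~\cite{Kimura}. The weighting of two objectives in Lemma~\ref{lem:hold} is an exponential-weights version of Blackwell's approachability argument~\cite{Blackwell}.

\section{Mining with Self-Financing}

\subsection{Model}

\textbf{Environment.} Every block pays a reward of $1$. A \emph{reward rule} is a nondecreasing function $F:[0,1]\to[0,1]$. The lottery of~\cite{YLK} is the \emph{proportional rule} $F(x)=x$.

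\medskip\noindent
\textbf{Players.} There are two Players, each of which may be a coalition.
\begin{itemize}
\item Player $i$ pays $c_i>0$ per unit of hash rate per block. We put $k=c_2/c_1$.
\item The equities before stage $t$ are $w_t$ and $z_t$, and $W_t=w_t+z_t$. Their initial values satisfy $w,z>0$ and $W=w+z\ge1$.
\end{itemize}

\noindent
\textbf{Shared information.} The parameters and all past play are public. A strategy is any measurable, possibly randomized, function of this information.

\medskip\noindent
\textbf{Self-Financed Nakamoto Game.} Each stage $t=0,1,2,\dots$ runs as follows.
\begin{enumerate}
\item The Players simultaneously and independently choose amounts $\xi_t\in[0,w_t]$ and $\eta_t\in[0,z_t]$ to spend on hash rate.
\item Player 1 wins the block with probability
\[
p_t=F\Big(\frac{k\xi_t}{k\xi_t+\eta_t}\Big),
\]
where $0/0$ is read as $1/2$. Otherwise Player 2 wins. Let $I_t$ indicate a win by Player~1.
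\item The equities become $w_{t+1}=w_t-\xi_t+I_t$ and $z_{t+1}=z_t-\eta_t+1-I_t$.
\end{enumerate}
Thus $1\le W_{t+1}\le W_t+1$. The Players have won $N_t=\sum_{j<t}I_j$ and $R_t=t-N_t$ blocks before stage $t$. Exchanging the Players replaces $(w,z,k,F(x))$ by $(z,w,1/k,1-F(1-x))$.

As in the analysis of selfish mining~\cite{ES}, the payoff is the long-run share of blocks. Define
\[
V_1=\sup\inf\ \E\Big[\liminf_{t\to\infty}\frac{N_t}{t}\Big],\qquad
P_1=\sup\inf\ \Pr[\text{Player 1 takes over}],
\]
with the supremum over the strategies of Player~1 and the infimum over those of Player~2. Define $V_2$ and $P_2$ symmetrically. Playing the two sides' strategies against each other gives
\begin{equation}\label{eq:sandwich}
P_1\le V_1\le 1-V_2\le 1-P_2 .
\end{equation}
In every Nash equilibrium, the payoff of Player~1 lies between $V_1$ and $1-V_2$.

\subsection{Assumptions on Costs and Forks}
Hash rate can be rented in any amount, so $c_i$ includes the cost of hardware. There is no entry and no fixed outside hash rate. A bounded interest-free credit line can be counted as equity.

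The proportional rule assumes that even a very small miner is paid for its blocks. Other rules describe forking in reduced form, and Section~\ref{sec:forks} gives two examples. We do not model the state of a fork or a delay in difficulty adjustment.

\subsection{The Share Map}
For $\lambda\in(0,1)$, put $r=k\lambda/(1-\lambda)$. Consider the zero-sum game in which Player~1 chooses $a\ge0$, Player~2 chooses $b\ge0$, and Player~1 receives
\[
u_r(a,b)=F\Big(\frac{ra}{ra+b}\Big)-a+b .
\]
With $a=(1-\lambda)\xi_t$ and $b=\lambda\eta_t$, the expected change of $w_t-\lambda W_t$ in one stage is $u_r(a,b)-\lambda$.

\begin{prop}\label{prop:psi}
This game has a value $\psi(\lambda)\in[0,1]$, and each Player has nearly optimal mixed strategies supported in $[0,4]$. The function $\psi$ is continuous and nondecreasing. The corresponding function for Player~2 is $\lambda\mapsto1-\psi(1-\lambda)$.
\end{prop}

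The proof is in Appendix~\ref{app:psi}. We extend $\psi$ to $[0,1]$ by continuity, call it the \emph{share map}, and write $\psi^n$ for its $n$th iterate.

\section{Long-Run Shares and Takeovers}

\begin{theorem}\label{thm:general}
Fix a reward rule $F$ and a cost ratio $k>0$. Suppose that $\psi(\lambda)-\lambda$ has finitely many zeros in $(0,1)$ and changes sign at each of them. Let $s\in(0,1)$ satisfy $\psi(s)\ne s$, and put $s_\infty=\lim_n\psi^n(s)$. If $w=sW$ and $z=(1-s)W$, then
\[
V_1\to s_\infty\quad\text{and}\quad V_2\to1-s_\infty\qquad\text{as }W\to\infty .
\]
\end{theorem}

For the proportional rule we need some notation. The function
\[
g(x)=\frac{e^x-1}{x}=\int_0^1e^{xy}\,dy
\]
is a log-convex increasing bijection from $\mathbb{R}$ to $(0,\infty)$, with $g(0)=1$. For $k>1$, define $\theta_-$ and $\theta_+$ by
\[
g(\theta_-)=k,\qquad g(-\theta_+)=1/k .
\]
Jensen's inequality gives $g(x)>e^{x/2}$ for $x\ne0$, so $0<\theta_-<2\log k<\theta_+$. Put
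\[
K_\theta(w,z)=\frac{1-e^{-\theta w}}{1-e^{-\theta(w+z)}} .
\]

\begin{theorem}\label{thm:kimura}
Let $F$ be the proportional rule.
\begin{enumerate}
\item If $k=1$, then $P_1=V_1=w/W$ and $P_2=V_2=z/W$.
\item If $k>1$, then $P_1\ge K_{\theta_-}(w,z)$. If also $k<e/(e-1)$, then
\[
1-P_2\le K_{\theta_+}(w+\gamma,z),\qquad \gamma=-\frac{\log(1-\theta_+)}{\theta_+}-1 .
\]
As $k\downarrow1$, all four quantities in \eqref{eq:sandwich} equal $K_{2\log k}(w,z)+O(k-1)$, uniformly in $w$ and $z$.
\item If $k>1$, then $P_1\ge1-e^{-\theta_+w}$ for every $z$. All four quantities in \eqref{eq:sandwich} tend to $1-e^{-\theta_+w}$ as $z\to\infty$.
\end{enumerate}
\end{theorem}

The case $k<1$ follows by exchanging the Players.

\begin{theorem}\label{thm:reserve}
Let $F$ be the proportional rule, $k>1$ and $\eps\in(0,1)$. There are $w^*$ and $z^*$, depending only on $k$ and $\eps$, such that the following hold for all $z\ge z^*$.
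\begin{enumerate}
\item If $w\ge w^*$, Player 1 can guarantee with probability at least $1-\eps$ that Player~2 wins at most $(1+\eps)z/(k-1)$ blocks in the whole game.
\item For every $w$, Player 2 can guarantee with probability at least $1-\eps$ that it wins at least $(1-\eps)z/(k-1)$ blocks.
\end{enumerate}
\end{theorem}

\subsection{Holding and Raising a Share}
If $\psi(\lambda)>\lambda$, Player 1 can make $w_t-\lambda W_t$ grow. This alone does not secure a share $\lambda$ of the blocks, since Player~2 may turn all its income into hash rate. The next lemma controls equity and blocks together.

\begin{lemma}\label{lem:hold}
Let $\lambda,\eps\in(0,1)$ and $\delta>0$, with $\psi(\lambda)\ge\lambda+3\delta$. There is $S^*$ such that if $w-\lambda W\ge S^*$, Player~1 can guarantee with probability at least $1-\eps$ that
\[
w_t-\lambda W_t\ge\delta t\ \text{ for all }t,\qquad \liminf_t N_t/t\ge\lambda-\eps .
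\]
\end{lemma}

\begin{proof}
Put $\beta=1/\eps$, $C=6(1+\beta)$, $\theta=\delta/C^2$, and
\[
S_t=w_t-\lambda W_t,\qquad S_t'=S_t+\beta(N_t-\lambda t),\qquad Y_t=e^{-\theta S_t}+e^{-\theta S'_t}.
\]
Fix a mixed strategy on $[0,4]$ that guarantees $\lambda+2\delta$ in the game $u_r$. At stage $t$, let $\alpha=e^{-\theta S'_t}/Y_t$ and $\rho=1+\alpha\beta$. Player~1 draws $a$ from the mixed strategy and spends $\xi_t=\rho a/(1-\lambda)$.

Condition on the past and on $\eta_t$. Put $b=\lambda\eta_t/\rho$ and $\tilde b=\min(b,5)$. Then $p_t=F(ra/(ra+b))$ and
\[
\E[I_t-a+\tilde b]\ge\lambda+2\delta .
\]
For $b\le5$ this is the guarantee of the mixed strategy. For $b>5$ the left side is at least $1$.

The increments of $S_t$ and $S'_t$ are at least
\[
D=I_t-\lambda+\rho(\tilde b-a)\quad\text{and}\quad D'=D+\beta(I_t-\lambda),
\]
respectively, and $|D|,|D'|\le C$. The combination $(1-\alpha)D+\alpha D'=\rho(I_t-\lambda-a+\tilde b)$ has mean at least $2\delta$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
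\[
\E[Y_{t+1}]\le Y_t(1-2\theta\delta+\theta^2C^2)\le e^{-\theta\delta}Y_t .
\]

Let $C'=4(1+\beta)/(1-\lambda)$. Player 1 follows this rule until the first time $\tau$ with $e^{\theta\delta\tau}Y_\tau>e^{-\theta C'}$, and then stops spending. Before $\tau$ we have $w_t\ge S_t\ge C'\ge\xi_t$, so the rule is affordable. The maximal inequality for nonnegative supermartingales gives $\Pr[\tau<\infty]\le2e^{-\theta(S_0-C')}$, which is at most $\eps$ for large $S_0$.

If $\tau=\infty$, then $S_t,S_t'\ge\delta t$ for all $t$. Hence $\beta(N_t-\lambda t)\ge-S_t\ge-w-t$, which gives the bound on $N_t/t$.
\end{proof}

\begin{prop}\label{prop:climb}
Suppose $0<\lambda_0<s<1$, $\lambda_0\le\lambda^*<1$, and $\psi(\lambda)>\lambda$ on $[\lambda_0,\lambda^*]$. If $w=sW$, then $\liminf_{W\to\infty}V_1\ge\lambda^*$.
\end{prop}

\begin{proof}
Choose $\delta>0$ with $\psi(\lambda)\ge\lambda+3\delta$ on the interval. Choose $\lambda_0\le\lambda_1\le\dots\le\lambda_n=\lambda^*$ with gaps at most $\delta/2$. Fix a small $\eps$, and let $S_j^*$ be the threshold of Lemma~\ref{lem:hold} for $\lambda_j$. For large $W$ we have $w-\lambda_0W\ge S_0^*$, and Player~1 starts with the strategy for $\lambda_0$.

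If the strategy for $\lambda_j$, $j<n$, starts at time $t_j$ and succeeds, then
\[
w_t-\lambda_{j+1}W_t\ge\delta(t-t_j)-\tfrac\delta2\,(W_{t_j}+t-t_j)\to\infty .
\]
Player 1 switches to the strategy for $\lambda_{j+1}$ when the left side reaches $S_{j+1}^*$. Each phase fails with probability at most $\eps$. Thus $V_1\ge(1-(n+1)\eps)(\lambda^*-\eps)$ for large $W$, and we let $\eps\to0$.
\end{proof}

Now take the assumptions of Theorem~\ref{thm:general}. By symmetry we may suppose $\psi(s)>s$. Since $\psi$ is continuous and nondecreasing, $s_\infty$ is its least fixed point in $(s,1]$. Proposition~\ref{prop:climb}, with $\lambda_0$ slightly below $s$ and $\lambda^*\uparrow s_\infty$, gives $\liminf V_1\ge s_\infty$.

If $s_\infty<1$, the sign change gives $\psi(\lambda)<\lambda$ for $\lambda$ slightly above $s_\infty$. Apply Proposition~\ref{prop:climb} to Player~2 with $\lambda_0=\lambda^*=1-\lambda<1-s$, and let $\lambda\downarrow s_\infty$. This gives $\liminf V_2\ge1-s_\infty$, which also holds trivially if $s_\infty=1$. Since $V_1+V_2\le1$, Theorem~\ref{thm:general} follows.

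\subsection{Defense with a Bounded Reserve}
For the rest of this section $F$ is the proportional rule. We write $\E_t$ and $\Var_t$ for the mean and variance given the past and both choices $\xi_t,\eta_t$.

Let $k>1$, $0<\theta<\theta_+$ and $L>0$. Put
\[
h=kg(-\theta)\in(1,k),\qquad A=\frac1{h-1},\qquad \mu_t=Le^{-\theta w_t},
\]
so that $1+A=Ah$. The \emph{reserve strategy} spends the positive root $\xi_t$ of
\begin{equation}\label{eq:reserve}
Ak\xi+\theta\mu_t\,\xi e^{\theta\xi}=Ah .
\end{equation}
Thus $\xi_t<h/k<1$, and Player 1 spends less when it is poorer. It gives up at the first time $\tau$ at which the root exceeds its equity. We analyze the strategy through
\[
\Phi_t=R_t+Az_t+\mu_t .
\]

\begin{lemma}\label{lem:reserve}
For $t<\tau$, put $H_t=k\xi_t+\eta_t$ and $D_t=A(H_t-h)^2/H_t$. Then
\begin{align}
\E_t[\Phi_{t+1}]&\le\Phi_t-D_t,\label{eq:drift}\\
\Var_t[\Phi_{t+1}]&\le\big(Ah+(e^\theta-1)\mu_t\big)\big(D_t+2Ah(1-p_t)\big).\label{eq:var}
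\end{align}
If $\tau<\infty$, then $\Phi_\tau\ge L-Ahe^\theta$. Player 1 takes over almost surely on $\{\tau=\infty\}$, and
\begin{equation}\label{eq:ruin}
\Pr[\tau<\infty]\le e^{-\theta w}+A(z+he^\theta)/L .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $t$. If Player 2 wins, $\Phi$ changes by $Ah-A\eta+\mu(e^{\theta\xi}-1)$. If Player~1 wins, the change is smaller by
\[
J=Ah+\mu e^{\theta\xi}(1-e^{-\theta})\le Ah+(e^\theta-1)\mu .
\]
Since $k(1-e^{-\theta})=\theta h$, equation \eqref{eq:reserve} gives $k\xi J=Ah^2$, so $pJ=Ah^2/H$. It also gives $\mu(e^{\theta\xi}-1)\le\theta\mu\xi e^{\theta\xi}=Ah-Ak\xi$. The mean change is therefore at most
\[
2Ah-AH-Ah^2/H=-D .
\]
The variance is $p(1-p)J^2=J(1-p)Ah^2/H$, and $Ah^2/H\le D+2Ah$. This proves \eqref{eq:drift} and \eqref{eq:var}.

At time $\tau$ the root of \eqref{eq:reserve} exceeds $w_\tau$, so $w_\tau<1$ and $\theta\mu_\tau w_\tau<Ah$. Hence
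\[
L=\mu_\tau e^{\theta w_\tau}\le\mu_\tau(1+\theta w_\tau e^\theta)\le\Phi_\tau+Ahe^\theta .
\]
The process $\Phi_{t\wedge\tau}$ is a nonnegative supermartingale. Thus $(L-Ahe^\theta)\Pr[\tau<\infty]\le Az+Le^{-\theta w}$, which implies \eqref{eq:ruin}. The process is also almost surely bounded, so $R_t$ is bounded on $\{\tau=\infty\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reserve}(1)]
Choose $\delta\in(0,1/2]$ with $(1+\delta)^3\le1+\eps$. As $\theta\to0$ we have $h\to k$, so we can fix $\theta$ with
\[
A\le\frac{1+\delta}{k-1},\qquad \frac{2(1+2Ah)(e^\theta-1)}{\delta^2}\le\frac\eps2 .
\]
Take $L=4Az$ and $w^*=\theta^{-1}\log(4/\delta)$. For $w\ge w^*$ we have $Az\le\Phi_0\le(1+\delta)Az$.

Let $\sigma$ be the earlier of $\tau$ and the first time with $\Phi_t\ge(1+\delta)\Phi_0$. By \eqref{eq:drift},
\[
\E\sum_{t<\sigma}D_t\le\Phi_0,\qquad \E\sum_{t<\sigma}(1-p_t)=\E R_\sigma\le\Phi_0 .
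\]
Before $\sigma$ we have $\mu_t\le2\Phi_0$. Apply \eqref{eq:var} and the $L^2$ maximal inequality to the martingale part of $\Phi_{t\wedge\sigma}$. The probability that $\Phi_{t\wedge\tau}$ ever reaches $(1+\delta)\Phi_0$ is at most
\[
\frac{1+2Ah}{\delta^2}\Big(\frac{Ah}{\Phi_0}+2(e^\theta-1)\Big)\le\frac{(1+2Ah)h}{\delta^2z}+\frac\eps2 .
\]
This is at most $\eps$ for large $z$.

Outside that event, $\Phi_{t\wedge\tau}<(1+\delta)^2Az<3Az$ for all $t$. For $z\ge he^\theta$, a finite $\tau$ would give $\Phi_\tau\ge3Az$. So $\tau=\infty$, and $R_t\le(1+\delta)^2Az\le(1+\eps)z/(k-1)$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reserve}(2)]
Let $\delta\in(0,1)$ and $n=\lceil(1-\eps)z/(k-1)\rceil$. Player~2 spends $\eta=\min(\delta,1/w)$ in each stage, until the first time $\sigma$ with $R_\sigma=n$ or $z_\sigma<\eta$. By convexity in $\xi_t$,
\[
1-p_t=\frac{\eta}{k\xi_t+\eta}\ge\frac\eta{k+\eta}-\frac{k\eta}{(k+\eta)^2}(\xi_t-1).
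\]
Self-financing gives $\sum_{j<t}(\xi_j-1)\le w$. So for $t\le\sigma$,
\[
\sum_{j<t}(1-p_j)\ge\frac{t\eta}{k+\delta}-1 .
\]
Since $\E\sum_{j<\sigma}(1-p_j)=\E R_\sigma\le n$, the time $\sigma$ is almost surely finite. For the same reason, the martingale $R_t-\sum_{j<t}(1-p_j)$ has second moment at most $n$ at time $\sigma$. Hence, with probability at least $1-n/(\delta z)^2$,
\[
R_\sigma\ge\frac{\sigma\eta}{k+\delta}-1-\delta z .
\]
If also $z_\sigma<\eta$, then $\sigma\eta>z+R_\sigma-1$, and so
\[
(k-1+\delta)R_\sigma\ge\big(1-\delta(k+\delta)\big)z-(k+2).
\]
For $\delta$ small and $z$ large in terms of $k$ and $\eps$, this forces $R_\sigma\ge n$, and also $n/(\delta z)^2\le\eps$.
\end{proof}

\subsection{The Probability of a Takeover}\label{sec:prob}
For $\theta\ne0$, let $\phi(x)=(1-e^{-\theta x})/\theta$. This function is increasing and $\phi(0)=0$. It is log-concave on $(0,\infty)$, because $\phi(x)/\phi'(x)=(e^{\theta x}-1)/\theta$ is increasing. The next lemma finds one expenditure that works against every reply, although the reply changes the total equity.

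\begin{lemma}\label{lem:step}
Let $\kappa=g(\theta)$. Suppose $x>0$, $X\ge\max(x,1)$ and $(e^{\theta X}-1)/\theta\ge1$. There is $\xi\in(0,\min(x,1)]$ such that for every $\eta\in[0,X+1-\xi)$, with $p=\kappa\xi/(\kappa\xi+\eta)$,
\begin{equation}\label{eq:step}
\frac{p\,\phi(x-\xi+1)+(1-p)\,\phi(x-\xi)}{\phi(X+1-\xi-\eta)}\ge\frac{\phi(x)}{\phi(X)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:xilow}
\xi\ge\min(\kappa,1/\kappa)\,\frac{\phi'(X)}{\phi(X)}\,\frac{\phi(x)}{\phi(x+1)} .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:step}. Now suppose that $\theta>-1$, $\theta\neq0$ and $g(\theta)\le k$. Put $\gamma_\theta=0$ if $\theta>0$, and $\gamma_\theta=\log(1+\theta)/\theta-1>0$ if $\theta<0$. Since $W_t\ge1$, the number $X_t=W_t+\gamma_\theta$ satisfies $(e^{\theta X_t}-1)/\theta\ge1$.

The \emph{$\theta$-strategy} spends the amount that Lemma~\ref{lem:step} gives for $(x,X)=(w_t,X_t)$, and nothing if $w_t=0$. Its true success probability is at least the $p$ of the lemma. Therefore
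\[
v_t=\phi(w_t)/\phi(X_t)\in[0,1]
\]
is a submartingale against every strategy of Player 2. Let $v_\infty$ be its limit.

\begin{lemma}\label{lem:end}
Under the $\theta$-strategy with $\theta<0$, Player 1 takes over almost surely on $\{v_\infty>0\}$. With $\theta>0$, it does so almost surely on $\{v_\infty>0,\ \sup_tW_t<\infty\}$.
\end{lemma}

\begin{proof}
We have $\E_t[v_{t+1}^2]\ge v_t^2+\Var_t[v_{t+1}]$, so $\sum_t\Var_t[v_{t+1}]<\infty$ almost surely. Here
\[
\Var_t[v_{t+1}]=p_t(1-p_t)J_t^2,\qquad J_t=\frac{e^{-\theta(w_t-\xi_t)}\phi(1)}{\phi(X_{t+1})}.
\]
Fix a path in the stated event and consider large $t$. Since $\phi(w_t)\ge v_t\phi(1)$, the equity $w_t$ is bounded away from $0$.

We claim that $z_t$ is bounded, and that $J_t$ and $\phi'(X_t)/\phi(X_t)$ are bounded away from $0$. For $\theta>0$ this follows from the bound on $W_t$. For $\theta<0$ it follows from
\[
v_t\le e^{-|\theta|z_t},\qquad J_t\ge|\theta|\,\phi(1)\,e^{-|\theta|(z_t+\gamma_\theta+2)},\qquad \frac{\phi'(X_t)}{\phi(X_t)}\ge|\theta| .
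\]

The ratio $\phi(x)/\phi(x+1)$ increases in $x$ by log-concavity. So \eqref{eq:xilow} bounds $\xi_t$ away from $0$. As $\eta_t\le z_t$, the probability $p_t$ is bounded away from $0$ too. Hence $\sum_t(1-p_t)<\infty$. By the conditional Borel--Cantelli lemma, Player~2 wins finitely many blocks.
\end{proof}

Since $\Pr[v_\infty>0]\ge\E v_\infty\ge v_0$, we obtain
\begin{equation}\label{eq:neg}
P_1\ge\frac{\phi(w)}{\phi(W+\gamma_\theta)}\qquad\text{if }-1<\theta<0\text{ and }g(\theta)\le k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kimura}]
(1) Letting $\theta\uparrow0$ in \eqref{eq:neg} gives $P_1\ge w/W$. By symmetry $P_2\ge z/W$, and \eqref{eq:sandwich} gives equality.

(2) If $k<e/(e-1)$, then $\theta_+<1$. Apply \eqref{eq:neg} to Player 2 with $\theta=-\theta_+$:
\[
P_2\ge\frac{e^{\theta_+z}-1}{e^{\theta_+(W+\gamma)}-1}=1-K_{\theta_+}(w+\gamma,z).
\]

For the bound on $P_1$, let $k>1$ be arbitrary and take $\theta=\theta_-$. Fix $\Lambda>W$ and $\eps>0$. Player~1 uses the $\theta$-strategy until the first time $\sigma$ with $W_\sigma\ge\Lambda$. It then starts the reserve strategy with the same $\theta$ and with $L=A(z_\sigma+he^\theta)/\eps$. By \eqref{eq:ruin}, its conditional probability of a takeover is at least
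\[
1-e^{-\theta w_\sigma}-\eps=v_\sigma(1-e^{-\theta W_\sigma})-\eps\ge v_\sigma-e^{-\theta\Lambda}-\eps .
\]
On $\{\sigma=\infty\}$ put $v_\sigma=v_\infty$. There Lemma~\ref{lem:end} gives a takeover whenever $v_\sigma>0$. Hence
\[
P_1\ge\E v_\sigma-e^{-\theta\Lambda}-\eps\ge K_{\theta_-}(w,z)-e^{-\theta\Lambda}-\eps .
\]
Let $\Lambda\to\infty$ and $\eps\to0$. Appendix~\ref{app:error} derives the uniform estimate from the two bounds.

(3) Letting $L\to\infty$ and then $\theta\uparrow\theta_+$ in \eqref{eq:ruin} gives $P_1\ge1-e^{-\theta_+w}$.

For the converse, let $z>1$ and $\Lambda>w$. Player 2 spends $1$ in each stage, until the first time $\sigma$ with $w_\sigma\ge\Lambda$ or $z_\sigma<1$. Put $q=e^{-\theta_+}$ and $Y_t=q^{w_t}$. Since $\theta_+=k(1-q)$, for $t<\sigma$ we have
\[
\frac{\E_t[Y_{t+1}]}{Y_t}=e^{\theta_+\xi_t}\,\frac{1+qk\xi_t}{1+k\xi_t}\ge\frac{1+(\theta_++qk)\xi_t}{1+k\xi_t}=1 .
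\]
So $Y_{t\wedge\sigma}$ is a submartingale in $[0,1]$. The probability of stopping with $w_\sigma\ge\Lambda$ is therefore at most $(1-q^w)/(1-q^\Lambda)$.

Its conditional variances have expected sum at most $1$. Before $\sigma$, each is at least $p_t/C_\Lambda$, where $C_\Lambda=(1+k\Lambda)q^{-2\Lambda}(1-q)^{-2}$. Hence $\E N_\sigma\le C_\Lambda$. In particular, Player~2 takes over almost surely on $\{\sigma=\infty\}$. Since $z_t=z-N_t$ up to time $\sigma$, Markov's inequality gives
\begin{equation}\label{eq:deep}
\Pr[\sigma<\infty]\le\frac{1-q^w}{1-q^\Lambda}+\frac{C_\Lambda}{z-1}.
\end{equation}
The right side bounds $1-P_2$. Let $z\to\infty$ and then $\Lambda\to\infty$.
\end{proof}

\section{Implications in Practice}

\subsection{Example}
The February 2020 parameters in~\cite{YLK} give a block reward of 118,750 USD and world mining assets of about $3.3\times10^9$ USD. The latter is about 28,000 rewards.

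Assume proportional rewards and $k=1.1$, so that $\theta_+\approx0.194$. An equity of $w=25$, about 3 million USD, gives $P_1\ge1-e^{-25\theta_+}>0.99$. This holds even against an opponent that is willing to spend the value of all mining assets.

Such a takeover is slow. For $z=28{,}000$, the quantity $z/(k-1)$ in Theorem~\ref{thm:reserve} is 280,000 blocks, or about five years of Bitcoin's output.

These figures describe what a miner can force. They do not contradict the 70\% figure in~\cite{YLK}, which describes what miners choose when they maximize the return on freely adjustable equity.

\subsection{Forks Make Equity Decisive}\label{sec:forks}
We consider two reduced-form rules for forks.

\medskip\noindent
\textbf{Majority rule.} Each side discards the other's blocks when it has more hash rate. Thus $F(x)=0$ for $x<1/2$, $F(1/2)=1/2$, and $F(x)=1$ for $x>1/2$.

\medskip\noindent
\textbf{One-sided rule.} Player 1 is honest, and each block of Player 2 displaces a block of Player~1. Thus $F(x)=\max(0,2-1/x)$, with $F(0)=0$. This is the honest share against an optimal selfish miner who wins all ties~\cite{SSZ}.

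\begin{corollary}\label{cor:forks}
Let $k\ge1$, $s\in(0,1)$, $w=sW$ and $W\to\infty$. Then $V_1\to1$ if $s>s^*$, and $V_2\to1$ if $s<s^*$, where $s^*$ is as follows.
\begin{center}
\begin{tabular}{lll}
Rule & Cost ratio & $s^*$\\\hline
Proportional & $k>1$ & $0$\\
Majority & $k\ge1$ & $\max(0,\,1-k/2)$\\
One-sided & $1\le k\le2$ & $1/k$\\
One-sided & $k\ge2$ & $\max(0,\,1-k/4)$
\end{tabular}
\end{center}
\end{corollary}

Appendix~\ref{app:psi} computes the share maps. Under the one-sided rule with equal costs, an attacker with any fixed positive fraction of a large total equity obtains almost all blocks. With $k=1.1$, the honest side needs about 91\% of the equity, whereas a bounded reserve is enough under proportional rewards.

The strategies we use for the thresholds $1-k/2$ and $1-k/4$ are randomized. They rely on spending being hidden until the stage ends.

\subsection{Many Miners and Mining Pools}
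Under proportional rewards, the guarantees for Player 1 hold against any number of opponents with cost rates at least $c_2$ and total equity at most $z$. Player~1 treats their total hash rate as if one opponent with equity $z$ had bought it at cost $c_2$. The equity of that fictitious opponent never falls below their true total. Pooling and transfers among the opponents therefore do not affect the guarantees.

\begin{corollary}
Let finitely many self-financed miners with equal costs and total equity at least $1$ compete for long-run shares under proportional rewards. It is a Nash equilibrium for each to spend its current equity share of one reward in every stage. In every Nash equilibrium, each miner's payoff equals its initial equity share.
\end{corollary}

\begin{proof}
Suppose a miner spends $s_t=w_t/W_t>0$ and the total spending is $H$. Then
\[
\E_t[s_{t+1}]-s_t=\frac{s_t(1-H)^2}{H\,W_{t+1}}\ge0 .
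\]
So $s_t$ is a bounded submartingale, and its limit has mean at least $s_0$. Also $N_T=\sum_{t<T}s_t+w_T-w$, so $\liminf N_T/T\ge\lim s_t$. Each miner thus guarantees its initial share. These shares sum to $1$, and the payoffs sum to at most $1$.
\end{proof}

\subsection{Takeover and Compound Return}
With self-financing, the sum of the log-returns over $T$ stages is $\log(w_T/w)$. Let $U_T$ be the largest expectation of this payoff that Player~1 can guarantee. Against a rich opponent, the reserve strategy is asymptotically optimal for it as well, once a small amount is set aside.

\begin{corollary}
Under the proportional rule with $k>1$, we have $\liminf_TU_T/\log T\ge1-e^{-\theta_+w}$. Moreover, $\limsup_TU_T/\log T$ tends to $1-e^{-\theta_+w}$ as $z\to\infty$.
\end{corollary}

\begin{proof}
Player 1 sets aside $\delta\in(0,w)$ and uses the reserve strategy with the rest, so $w_T\ge\delta$ always. The event $\{\tau=\infty,\ R_T\le\sqrt T\}$ has probability at least $\Pr[\tau=\infty]-\Phi_0/\sqrt T$. On it, $w_T\ge(1-h/k)T-\sqrt T$. The lower bound follows from \eqref{eq:ruin} by letting $T\to\infty$, and then $L\to\infty$, $\theta\uparrow\theta_+$ and $\delta\to0$.

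Against the strategy used for \eqref{eq:deep}, we have $w_T<\Lambda$ on $\{\sigma=\infty\}$, and $w_T\le w+T$ always. So the right side of \eqref{eq:deep} bounds $\limsup_TU_T/\log T$.
\end{proof}

\section{Conclusions}
For two self-financed sides with linear costs and large equity, a nondegenerate share map determines the long-run division of blocks. Under proportional rewards, any cost advantage and a bounded reserve defeat any finite budget with high probability. Under the two forking rules, a moderate cost advantage helps only above a critical equity share. We have not determined the exact takeover probability for unequal costs and finite equity. Irreversible hardware and explicit fork dynamics are also left open.

\begin{thebibliography}{99}
\bibitem{YLK} G. Yamamoto, A. Laszka and F. Kojima, ``Equilibrium of blockchain miners with dynamic asset allocation,'' arXiv:2006.08016, 2020.
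\bibitem{AW} N. Arnosti and S. M. Weinberg, ``Bitcoin: A natural oligopoly,'' arXiv:1811.08572, 2018.
\bibitem{LRS} Z. Li, A. M. Reppen and R. Sircar, ``A mean field games model for cryptocurrency mining,'' arXiv:1912.01952, 2019.
\bibitem{Budish} E. Budish, ``Trust at scale: The economic limits of cryptocurrencies and blockchains,'' \emph{Quarterly Journal of Economics}, vol.~140, 2025.
\bibitem{GH} J. S. Gans and H. Halaburda, ``\,`Zero cost' majority attacks on permissionless blockchains,'' arXiv:2308.06568, 2023.
\bibitem{Shibuya} Y. Shibuya, G. Yamamoto, F. Kojima, E. Shi, S. Matsuo and A. Laszka, ``Selfish mining attacks exacerbated by elastic hash supply,'' in \emph{Financial Cryptography and Data Security}, 2021. arXiv:2103.08007.
\bibitem{AG} H. Albrecher and P.-O. Goffard, ``On the profitability of selfish blockchain mining under consideration of ruin,'' arXiv:2010.12577, 2020.
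\bibitem{AJZ} G. Avni, I. Jecker and Dj. \v{Z}ikeli\'c, ``Infinite-duration all-pay bidding games,'' arXiv:2005.06636, 2020.
\bibitem{DZ} Y. Drokin and M. Zhitlukhin, ``Relative growth optimal strategies in an asset market game,'' \emph{Annals of Finance}, 2020. arXiv:1908.01171.
\bibitem{MS} J. Milnor and L. S. Shapley, ``On games of survival,'' in \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957.
\bibitem{Kimura} M. Kimura, ``On the probability of fixation of mutant genes in a population,'' \emph{Genetics}, vol.~47, 1962.
\bibitem{Blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific Journal of Mathematics}, vol.~6, 1956.
\bibitem{ES} I. Eyal and E. G. Sirer, ``Majority is not enough: Bitcoin mining is vulnerable,'' in \emph{Financial Cryptography and Data Security}, 2014.
\bibitem{SSZ} A. Sapirshtein, Y. Sompolinsky and A. Zohar, ``Optimal selfish mining strategies in Bitcoin,'' in \emph{Financial Cryptography and Data Security}, 2016.
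\bibitem{HR} A. L. Hillman and J. G. Riley, ``Politically contestable rents and transfers,'' \emph{Economics and Politics}, vol.~1, 1989.
\end{thebibliography}

\appendix

\section{Existence and Computation of the Share Map}\label{app:psi}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Fix $\delta\in(0,1)$. Restrict both Players to a grid $\{\delta(1+\delta)^j:0\le j\le n\}$ whose largest point is at least $5$. This finite game has a value $v_\delta$, and the action $\delta$ shows that $0\le v_\delta\le1$. Grid points above $1+\delta$ are strictly dominated by $\delta$, so optimal strategies are supported in $[\delta,2]$.

In the unrestricted game, let Player 1 draw $a$ from an optimal grid strategy and play $(1+\delta)a\le4$. Against $b>5$ the payoff is at least $1\ge v_\delta$. For $b\le5$, let $b'$ be the largest grid point not exceeding $b$, or $\delta$ if there is none. Then $b\le(1+\delta)b'$ and $b\ge b'-\delta$. Since $F$ is nondecreasing,
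\[
u_r((1+\delta)a,b)\ge u_r(a,b')-3\delta .
\]
So Player 1 guarantees $v_\delta-3\delta$. In the same way Player 2 holds the payoff to $v_\delta+3\delta$. Letting $\delta\to0$ gives the value and the nearly optimal strategies.

The payoff is nondecreasing in $r$, and hence so is the value. The identity $u_r((1+\eps)a,b)=u_{(1+\eps)r}(a,b)-\eps a$ shows that the values at $r$ and $(1+\eps)r$ differ by at most $4\eps$. This gives continuity. Finally, exchanging the Players and replacing $\lambda$ by $1-\lambda$ turns the payoff into $1-u_r(a,b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forks}]
The first two computations are the standard solutions of the lottery contest and the all-pay auction; see~\cite{HR}. We write $y_+=\max(y,0)$.

\emph{Proportional rule.} The payoff is concave in $a$ and convex in $b$, and both partial derivatives vanish at $a=b=r/(1+r)^2$. Hence $\psi=r/(1+r)$.

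\emph{Majority rule.} Let $r\ge1$. If $a$ is uniform on $[0,1/r]$, the payoff is $(1-b)_++b-1/(2r)\ge1-1/(2r)$. If $b$ is uniform on $[0,1]$ with probability $1/r$ and is $0$ otherwise, the payoff is at most
\[
1-\frac1r+\frac{\min(ra,1)}r-a+\frac1{2r}\le1-\frac1{2r}.
\]
So $\psi=1-1/(2r)$ for $r\ge1$. By symmetry, $\psi=r/2$ for $r\le1$.

\emph{One-sided rule.} The payoff is $(1-b/(ra))_+-a+b$, where the first term is $0$ if $a=0$. A pure action $b>0$ holds it to $(1-2\sqrt{b/r})_++b$. This bound is $1-1/r$ for $b=1/r$ and $r\ge2$, and it is $r/4$ for $b=r/4$. Player~1 guarantees $1-1/r$ with $a=1/r$. For $r\le2$, it guarantees $r/4$ by playing $a=1/2$ with probability $r/2$ and $a=0$ otherwise. So $\psi=r/4$ for $r\le2$, and $\psi=1-1/r$ for $r\ge2$.

Since $\lambda=r/(r+k)$, the sign of $\psi(\lambda)-\lambda$ is the sign of $k-m(r)$, where $m(r)=r(1-\psi)/\psi$. For the proportional rule $m=1$. For the majority rule and the one-sided rule, respectively,
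\[
m(r)=\begin{cases}2-r,&r\le1,\\ r/(2r-1),&r\ge1,\end{cases}
\qquad
m(r)=\begin{cases}4-r,&r\le2,\\ r/(r-1),&r\ge2.\end{cases}
\]
Both functions are continuous and strictly decreasing. Solving $m(r)=k$ shows that, in each row of the table, $\psi(\lambda)-\lambda$ has the sign of $\lambda-s^*$ on $(0,1)$. Theorem~\ref{thm:general} now applies.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
For $0\le\xi\le\min(x,1)$, put
\[
C=\phi(x-\xi+1)-\phi(x-\xi)=e^{-\theta(x-\xi)}\phi(1),\qquad
G(\eta)=\phi(x-\xi)+\frac{C\kappa\xi}{\kappa\xi+\eta}.
\]
The left side of \eqref{eq:step} is $Q(\eta)=G(\eta)/\phi(X+1-\xi-\eta)$. For $\xi>0$, the function $G$ is the sum of a nonnegative constant and a log-convex function, so it is log-convex. Since $\phi$ is log-concave, $\log Q$ is convex.

We first prove \eqref{eq:step} at $\eta=1-\xi$, the reply that keeps the total equity fixed. We then choose $\xi$ so that this reply minimizes $Q$.

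\medskip\noindent
\emph{Step 1: $G(1-\xi)\ge\phi(x)$.}
Since $\phi(x)-\phi(x-\xi)=e^{-\theta(x-\xi)}\phi(\xi)$, the claim is
\[
\frac{\kappa\xi}{\kappa\xi+1-\xi}\ge\frac{\phi(\xi)}{\phi(1)} .
\]
Equality holds for $\xi=0$ and $\xi=1$. For other $\xi$, passing to odds turns the claim into
\[
\frac{g(\theta)\,\xi}{1-\xi}\ge\frac{\phi(\xi)}{\phi(1)-\phi(\xi)}=\frac{\xi\,g(\theta\xi)}{(1-\xi)\,g(\theta\xi-\theta)} .
\]
Equivalently, $g(\theta)g(\theta\xi-\theta)\ge g(\theta\xi)g(0)$. The points $\theta\xi$ and $0$ lie between $\theta$ and $\theta\xi-\theta$, and the two pairs have the same sum. So the inequality follows from the log-convexity of $g$.

\medskip\noindent
\emph{Step 2: the choice of $\xi$.}
Put $H=\kappa\xi+1-\xi$, which lies between $1$ and $\kappa$. The derivative of $\log Q$ at $\eta=1-\xi$ is
\[
d(\xi)=\frac{\phi'(X)}{\phi(X)}-\frac{C\kappa\xi}{H^2\,G(1-\xi)} .
\]
It is continuous in $\xi$, and $d(0)>0$. We check that $d(\min(x,1))\le0$.

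If $x\ge1$, then at $\xi=1$ we have $H=\kappa$, $G(0)=\phi(x)$ and $C=\kappa\phi'(x)$. Thus $d(1)=\phi'(X)/\phi(X)-\phi'(x)/\phi(x)\le0$, because $X\ge x$.

If $x<1$, then at $\xi=x$ we have $G(1-\xi)=C\kappa\xi/H$. Thus $d(x)=\phi'(X)/\phi(X)-1/H$. The ratio $\phi(X)/\phi'(X)=(e^{\theta X}-1)/\theta$ is at least $1$ by assumption, and at least $\kappa$ because $X\ge1$. So it is at least $H$, and $d(x)\le0$.

Let $\xi$ be the least zero of $d$. By convexity and Step 1, $Q(\eta)\ge Q(1-\xi)\ge\phi(x)/\phi(X)$ for all admissible $\eta$. This is \eqref{eq:step}. Finally, \eqref{eq:xilow} follows from $d(\xi)=0$ together with $H\ge\min(1,\kappa)$, $G(1-\xi)\ge\phi(x)$ and $C\le\phi(x+1)$. \qed

\section{The Uniform Estimate in Theorem~\ref{thm:kimura}}\label{app:error}
The odds $K_\theta/(1-K_\theta)=w\,g(\theta w)/(z\,g(-\theta z))$ increase with $\theta$ and with $w$. Hence $K_{2\log k}(w,z)$ lies in the interval
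\[
\big[K_{\theta_-}(w,z),\ K_{\theta_+}(w+\gamma,z)\big].
\]
By the two bounds proved in Section~\ref{sec:prob}, so do the four quantities in \eqref{eq:sandwich}. It remains to bound the length of this interval.

Concavity gives $1-e^{-\theta_+w}\le(\theta_+/\theta_-)(1-e^{-\theta_-w})$. The denominator of $K_\theta$ increases with $\theta$, so $K_{\theta_+}(w,z)\le(\theta_+/\theta_-)K_{\theta_-}(w,z)$. Since $W\ge1$, we also have
\[
K_{\theta_+}(w+\gamma,z)\le K_{\theta_+}(w,z)+\frac{\theta_+\gamma}{1-e^{-\theta_+}}=K_{\theta_+}(w,z)+k\gamma .
\]
The length is therefore at most $\theta_+/\theta_--1+k\gamma$, which does not depend on $w$ or $z$. From $\log g(x)=x/2+O(x^2)$ we get $\theta_\pm=(1+O(k-1))\,2\log k$ and $\gamma=O(k-1)$. So the length is $O(k-1)$. \qed

\end{document}
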